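# Sharp Sample Complexity and the Exact Price of Confidence in Multiclass PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The realizable PAC sample complexity of a nondegenerate concept class of Daniely–Shalev-Shwartz (DS) dimension $d$ is known to be $\Theta((d+\log(1/\delta))/\varepsilon)$. We determine its leading constant for each individual class throughout the regime $\log(1/\delta)=o(d)$. The constant is a one-inclusion density, taken over vertex weights that arise from iid samples with probability at least $\delta$. Although the additive form of the known bound suggests that confidence is free in this regime, the constant can depend on $\delta$. We find the exact worst-case price of passing between two stretched-exponential confidence levels. For example, going from $\delta=1/2$ to $\delta=e^{-\sqrt d}$ can multiply the sample complexity by approximately $2.04$, and asymptotically by no more. We also characterize all possible dependences on $\delta$ at this scale. The main tool is a sprinkling inequality for exponentially unlikely events that requires no monotonicity.

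## 1 Introduction

In multiclass learning, a learner receives labeled examples from a feature space $\mathcal X$ and a possibly infinite label space $\mathcal Y$, and must predict the label of a new feature. Brukhim et al. [2022] proved that a class is PAC learnable exactly when its DS dimension $d$ [Daniely and Shalev-Shwartz, 2014] is finite. For nondegenerate classes, Hanneke, Moran, and Zhang [2024] placed the sample complexity between $\Omega((d+\log(1/\delta))/\varepsilon)$ and $O((d^{3/2}\log(d)\log(d/\varepsilon)+\log(1/\delta))/\varepsilon)$. Pabbaraju [2026], building on Hanneke et al. [2026], showed that the lower bound has the correct order, as it does for binary classes [Hanneke, 2016]. For $\varepsilon<1/16$ and $\delta<1/8$, the resulting bounds are

$$\frac{(d-1)\log 2+4\log(1/\delta)}{32\varepsilon}\le \mathcal M_{\mathcal H}(\varepsilon,\delta)\le\left\lceil\frac{9.64\,(d+\log(2/\delta))}{\varepsilon}\right\rceil. \tag{1}$$

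The coefficients of $d/\varepsilon$ in (1) differ by a factor of about $445$. For expected error, the constant of the one-inclusion algorithm [Haussler et al., 1994] is asymptotically optimal on the hardest classes [Li et al., 2001]. For a given class, however, the reductions between leave-one-out and high-probability guarantees lose constant factors [Aden-Ali et al., 2023, Dughmi et al., 2024].

In this paper, we prove upper and lower bounds whose ratio tends to one, for every class, whenever the dimension term dominates (1). We then determine how much the common leading term can change with $\delta$. Our learners are randomized and need not be efficient. We do not improve (1) when $\log(1/\delta)$ is comparable to $d$ or larger.

Throughout, logarithms are natural and $[n]=\{1,\dots,n\}$. To avoid measurability questions, $\mathcal X$ and $\mathcal Y$ are countable. By truncation and Fatou's lemma, it then suffices to verify a PAC guarantee on finitely supported distributions.

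**Outline** Section 1.1 gives the definitions, and Section 1.2 states the main results. Section 2 presents the sprinkling inequality and a confidence boosting algorithm. Section 3 derives the matching bounds and describes the extremal classes. Proofs are in Appendices A–D.

### 1.1 Multiclass learning

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The error rate of a classifier $h$ under $P$ is $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. A distribution is *realizable* if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$. A sequence of examples is realizable if some concept in $\mathcal H$ agrees with it.

**Definition 1.1** (Sample complexity). A learner, which may use internal randomness, is *$(n,\varepsilon,\delta)$-accurate* if, under every realizable $P$, it uses at most $n$ iid examples and outputs a classifier of error rate at most $\varepsilon$ with probability at least $1-\delta$. Let $\mathcal M_{\mathcal H}(\varepsilon,\delta)$ be the least $n$, and $\varepsilon_{\mathcal H}(n,\delta)$ the infimum of $\varepsilon$, for which such a learner exists. We abbreviate $m(n,\delta):=n\,\varepsilon_{\mathcal H}(n,\delta)$.

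**Definition 1.2** (DS dimension). A nonempty finite set $V\subseteq\mathcal Y^d$ is a *pseudo-cube* if, for each member and each $i\in[d]$, another member differs from it exactly in coordinate $i$. The *DS dimension* $\dim(\mathcal H)$ is the largest $d$ such that the projection of $\mathcal H$ to some $d$ features contains a pseudo-cube.

**Definition 1.3** (Weighted one-inclusion graph). The vertices are the realizable sequences of length $n$. An *edge in direction $i$* is a maximal set of vertices that agree everywhere except possibly in the $i$-th label. A *weighting* is a finitely supported distribution $w$ on the vertices. Its *out-degree* is

$$\mathrm{out}(w):=\sum_e\Big(w(e)-\max_{\mathbf s\in e}w(\mathbf s)\Big).$$

The edges in direction $i$ contribute the least possible probability, under $w$, of mispredicting the $i$-th label from the rest of the sequence.

**Theorem 1.4** (Pabbaraju, 2026, Theorem 1). *If $V\subseteq\mathcal Y^n$ is finite and has DS dimension at most $d$, then its one-inclusion graph satisfies $\sum_e(|e|-1)\le d|V|$.*

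Apply this to all subsets of $V$. Hall's theorem then gives an orientation, that is, a choice of one vertex in each edge, under which each vertex is passed over by at most $d$ of its edges.

### 1.2 Main results

An *iid mixture* is a finite convex combination of laws $P^n$, where each $P$ is realizable and finitely supported.

**Definition 1.5** (Density at confidence $\delta$). A weighting $w$ is *$\delta$-likely* if $\delta w\le\bar w$ pointwise for some iid mixture $\bar w$. Define

$$\kappa_{\mathcal H}(n,\delta):=\sup\{\mathrm{out}(w):w\text{ is $\delta$-likely}\},\qquad \kappa_{\mathcal H}(\delta):=\sup_n\kappa_{\mathcal H}(n,\delta).$$

At $\delta=1$ only iid mixtures are allowed, while every weighting is allowed once $\delta$ is small enough. For $n\ge d$, these densities lie between $(d-1)/(2e)$ and $d$ (Lemma 3.1).

**Theorem 1.6** (Matching bounds for every class). *For each $\eta\in(0,1)$ there is $c>0$ such that the following holds for every class of finite DS dimension $d$ and every $\delta\in[e^{-cd},1/2]$. For all $n\ge d$,*

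$$(1-\eta)\frac{\kappa_{\mathcal H}(n,\delta)}n\le\varepsilon_{\mathcal H}(n,\delta)\le(1+\eta)\frac{\kappa_{\mathcal H}(n,\delta)}n. \tag{2}$$

*Moreover,*

$$(1-\eta)\frac{\kappa_{\mathcal H}(\delta)}\varepsilon\le\mathcal M_{\mathcal H}(\varepsilon,\delta)\le(1+\eta)\frac{\kappa_{\mathcal H}(\delta)}\varepsilon. \tag{3}$$

*The upper bound in (3) holds for all $\varepsilon\in(0,1)$, and the lower bound for all $\varepsilon$ below some $\varepsilon_0(\mathcal H,\delta)>0$.*

To compare confidence levels $\delta\le\delta'$, define

$$\theta(\delta,\delta'):=\frac{\log\big(d/\log(1/\delta)\big)}{\log\big(d/\log(1/\delta')\big)},\qquad \psi(\theta):=\inf_{0<p<1}\frac{p^\theta}{(1-p)\log\frac1{1-p}}.$$

The function $\psi$ decreases from $\psi(0)=e$ to $\psi(1)=1$. It is continuous on $[0,1]$, since $\log\psi$ is concave and upper semicontinuous.

**Theorem 1.7** (Price of confidence). *For each $\eta>0$ there is $c>0$ such that, for every class of finite DS dimension $d$ and all $e^{-cd}\le\delta\le\delta'\le1/2$,*

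$$\kappa_{\mathcal H}(\delta')\le\kappa_{\mathcal H}(\delta)\le\big(\psi(\theta(\delta,\delta'))+\eta\big)\,\kappa_{\mathcal H}(\delta').$$

At stretched-exponential confidence, these inequalities are the only constraints. Call $\Phi:[0,1)\to(0,\infty)$ a *confidence profile* if there are classes $\mathcal H_a$ with $\dim(\mathcal H_a)=\Theta(a)$ such that $\kappa_{\mathcal H_a}(e^{-a^\alpha})/a\to\Phi(\alpha)$ as $a\to\infty$, for every $\alpha$.

**Theorem 1.8** (All confidence profiles). *A function $\Phi:[0,1)\to(0,\infty)$ is a confidence profile if and only if*

$$\Phi(\alpha)\le\Phi(\beta)\le\psi\!\left(\frac{1-\beta}{1-\alpha}\right)\Phi(\alpha)\qquad\text{for all }0\le\alpha\le\beta<1. \tag{4}$$

In particular, the worst-case factor paid for replacing $\delta=1/2$ by $\delta=e^{-d^\beta}$ tends to exactly $\psi(1-\beta)$. For instance, $\psi(1/2)\approx2.04$.

From now on, $d=\dim(\mathcal H)$, and we drop the subscript $\mathcal H$ from $\kappa$. Asymptotic statements refer to an arbitrary sequence of classes and parameters with $d\to\infty$ and $\log(1/\delta)=o(d)$. Proving them along every such sequence gives the uniform statements above.

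## 2 Confidence boosting via sprinkling

Haussler et al. [1994] boost confidence by training on independent samples and validating the outputs. We also validate, but train on overlapping subsets of one sample. The task is to show that almost every sample has enough subsets on which the learner succeeds.

### 2.1 A sprinkling inequality

Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$, and set $R_t:=\{i:u_i\le t\}$.

**Lemma 2.1.** *Let $0<p<q<1$ and $1<v<\log p/\log q$. There is $C_0=C_0(p,q,v)$ with the following property. Suppose that $M$ is an integer and*

$$\tfrac14\le L'\le L\le M\le N,\qquad L'/M\ge C_0(L/M)^v.$$

*Let $f:2^{[N]}\to[0,1]$ satisfy $\mathbb Ef(R_p\setminus D)\ge1-e^{-L'}$ for every $D\subseteq[N]$ of size $M$. Then every $\mathcal F\subseteq2^{[N]}$ with $\mathbb P(R_q\in\mathcal F)\ge e^{-L}$ satisfies*

$$\mathbb E\big[f(R_p)\,\mathbb 1_{R_q\in\mathcal F}\big]\ge e^{-C_0M}.$$

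The closest earlier work we know is that of Lifshitz [2018], who proves sharp threshold theorems for almost monotone functions under this same coupling. We need a sharp exponent for exponentially unlikely families.

The proof is in Appendix A. It builds a small set of coordinates greedily, as in the coalition arguments of Kahn et al. [1988] and Bourgain et al. [2014]. The quantity increased by each greedy step is a weighted hypercontractive norm. A maximizer of that norm defines a tilted distribution that is itself hypercontractive.

### 2.2 Boosting on a common population

We regard the training sample as a random part of a larger iid population. A distribution-free learner still works after any $M$ points are deleted from that population, which supplies the hypothesis of Lemma 2.1.

---

**Algorithm 1:** Confidence boosting of a learner $\mathcal A$

**Input:** A learner $\mathcal A$ using $n$ examples, probabilities $p<q$, and integers $M<N$, $J$, $b$.

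**Output:** A classifier.

1. Draw $R_q\subseteq[N]$ and assign a training example $Z_i$ to each $i\in R_q$.
2. Repeat independently $J$ times: retain each element of $R_q$ with probability $p/q$, obtaining $T$, and run $\mathrm{Trial}(T)$.
3. Return the resulting classifier with the fewest errors on $b$ fresh examples.

$\mathrm{Trial}(T)$: Draw $j_1,\dots,j_n$ independently and uniformly from $[N-M]$. If they take more than $|T|$ distinct values, return a fixed classifier. Otherwise choose a uniform injection $\iota$ from these values into $T$, and return $\mathcal A(Z_{\iota(j_1)},\dots,Z_{\iota(j_n)})$.

---

**Theorem 2.2.** *Fix $0<p<q<1$ and let $\lambda=\log\frac1{1-p}$. Suppose that $\delta\le\delta'\le3/5$, $\varepsilon\le1$, $n\varepsilon=\Omega(d)$, and $\liminf\theta(\delta,\delta')>\log q/\log p$. If $\mathcal A$ is $(n,\varepsilon,\delta')$-accurate, then Algorithm 1, with suitable parameters, is*

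$$\Big((1+o(1))\frac{qn}\lambda,\ (1+o(1))\frac\varepsilon{1-p},\ \delta\Big)\text{-accurate.}$$

The product of sample size and error grows by the factor $q/(\lambda(1-p))$. Taking $q$ close to $p^\theta$ and optimizing over $p$ gives $\psi(\theta)$. One consequence is that constant factors in $\delta$ do not affect the leading term.

**Corollary 2.3.** *Fix $\gamma\in(0,1]$. If $\delta\le3/5$, $n_1=\Omega(d)$, and $n_1\le n$, then*

$$m(n_1,\gamma\delta)\le(1+o(1))\,m(n,\delta)+o(d).$$

Both results are proved in Appendix B.

## 3 Density, DS dimension, and confidence

### 3.1 Matching bounds

We begin with the range of the density. The factor $e$ comes from the usual resampling reduction between iid and transductive learning [Daniely and Shalev-Shwartz, 2014].

**Lemma 3.1.** *For all $n$ and $\delta$, we have $\kappa(n,1)\le\kappa(n,\delta)\le\min\{d,e\,\kappa(n,1)\}$. If $n\ge d$, then $\kappa(n,1)\ge(d-1)/(2e)$.*

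The next two reductions relate density to error rate. Each changes the sample size slightly and changes $\delta$ by a constant factor.

**Proposition 3.2.** *Fix $\eta\in(0,1/4)$. Let $n=\Omega(d)$, $b=\lceil\eta n\rceil$, and $\delta\le1/2$. With absolute constants in $O(\cdot)$,*

$$m(n+2b,6\delta/5)\le\kappa(n,\delta)+O(\eta d)+o(d), \tag{5}$$

$$\kappa(n,\delta)\le(1+O(\eta))\,m(n-b,\eta^2\delta)+O(\eta d)+o(d). \tag{6}$$

Corollary 2.3 removes these changes and yields Theorem 1.6. Theorem 2.2 then yields Theorem 1.7. The proofs are in Appendix C.

### 3.2 Extremal classes

**Theorem 3.3.** *Fix $\beta\in(0,1)$. There are finite classes $\mathcal H_a$ of DS dimension $(1+o(1))a$ such that*

$$\lim_{a\to\infty}\frac{\kappa_{\mathcal H_a}(e^{-a^\alpha})}{a}=\begin{cases}1/\psi\big(\frac{1-\beta}{1-\alpha}\big),&0\le\alpha<\beta,\\ 1,&\beta\le\alpha<1.\end{cases}$$

*This remains true after adding features on which all concepts agree.*

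In these classes, certain small sets of examples reveal the target concept. With probability at least $e^{-a^\beta}$, a sample of nearly $a$ examples avoids all of them. A distribution can make avoidance more likely only by reducing the mass of unseen features. Appendix D proves Theorem 3.3 and deduces Theorem 1.8.

Our validation steps fail with probability $e^{-cd}$ for a small constant $c$, so they do not reach the following regime.

**Open Question 1.** *Is there a one-inclusion formula for the leading constant of each class when $\log(1/\delta)=\Theta(d)$?*

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 1976.
- J. Bourgain, J. Kahn, and G. Kalai. Influential coalitions for Boolean functions. arXiv:1409.3033, 2014.
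- N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- S. Dughmi, Y. Kalayci, and G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.
- A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
- S. Hanneke, S. Moran, and Q. Zhang. Improved sample complexity for multiclass PAC learning. NeurIPS, 2024.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
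- M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. GLOBECOM, 1987.
- J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. FOCS, 1988.
- Y. Li, P. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 2001.
- N. Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. arXiv:1804.00328, 2018.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

## A Proof of Lemma 2.1

Here $C$ denotes constants depending only on $p,q,v$. For a tilted law $Q$, we write $\mathrm{KL}(Q)$ for its relative entropy from the original law of the same variables. Binary relative entropy satisfies

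$$\frac{(x-y)^2}{2\max\{x,y\}}\le\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}. \tag{7}$$

Choose $p<q_1<q_2<q$ with $\vartheta:=\log q_2/\log q_1<1/v$, and put

$$A=R_{q_1},\quad B=R_{q_2},\quad \rho=\frac{q_1}{q_2},\quad \sigma=\frac{1-q_2}{1-q_1}.$$

Define the adjoint operators $Ug(B)=\mathbb E[g(A)\mid B]$ and $U^*\phi(A)=\mathbb E[\phi(B)\mid A]$. We realize $R_q$ as $B\cup\Xi$, where $\Xi$ is independent of $(R_p,A,B)$ and contains each index independently with probability $\xi=(q-q_2)/(1-q_2)$.

Write $S+i$ for $S\cup\{i\}$. For a nonnegative function $g$ on sets, define its relative drop

$$\nabla_i g(S):=\big(1-g(S+i)/g(S)\big)_+,$$

with value zero when $g(S)=0$. Thus $g(S+i)\ge(1-\nabla_ig(S))g(S)$ always.

### A.1 Choosing the exponents

We use the following theorem of Ahlswede and Gács [1976]. Let $(X,Y)$ take finitely many values. Suppose that replacing the law of $X$ by any $\nu$, while keeping the channel from $X$ to $Y$, gives an output law of relative entropy at most $\vartheta\,\mathrm{KL}(\nu)$. Then, for each $\vartheta'\in(\vartheta,1)$ and all sufficiently large $t$,

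$$\|\mathbb E[\phi(Y)\mid X]\|_t\le\|\phi(Y)\|_{\vartheta't}\quad\text{for all }\phi.$$

The same exponents work for vectors of independent copies of $(X,Y)$.

To check the hypothesis for one coordinate of $(A,B)$, set $x_0=1-q_1$ and

$$\Delta(x)=\vartheta\,\mathrm{kl}(x\|x_0)-\mathrm{kl}(\sigma x\|\sigma x_0).$$

We have $\Delta(0)=\Delta(x_0)=\Delta'(x_0)=0$, and

$$x(1-x)\Delta''(x)=\vartheta-\frac{\sigma(1-x)}{1-\sigma x}$$

is strictly increasing. By Rolle's theorem it vanishes at some $x_1\in(0,x_0)$. Convexity gives $\Delta\ge0$ on $[x_1,1]$, and concavity then gives $\Delta\ge0$ on $[0,x_1]$. This verifies the hypothesis. Also, $\Delta''(x_0)>0$ gives $\rho\sigma<\vartheta<1/v$.

Take a large constant $a\ge2$, and let $r=a/(a-1)$ and $s=va/(va-1)$. Applying the theorem with $t=va$ and $\vartheta<\vartheta'<1/v$, and then duality, gives some $r_0>r$ with

$$\|Ug\|_{r_0}\le\|g\|_s\quad\text{for all }g. \tag{8}$$

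Put $z_*=\log\frac1{1-\rho}$ and $K=\frac{\rho\sigma}{s-1}+z_*$. Since $K(r-1)\to\rho\sigma v<1$ as $a\to\infty$, we may also assume

$$K(r-1)<1. \tag{9}$$

### A.2 The deleted set and the tilted law

For $D\subseteq[N]$, define

$$W_D(S)=\max_{S':\,S'\setminus D=S\setminus D}\mathbb P(S'\cup\Xi\in\mathcal F),$$

and let $S^*$ denote a maximizer. If $W_D(S)>0$, then

$$\sum_i(\nabla_iW_D(S))^2\le C\log(1/W_D(S)). \tag{10}$$

Indeed, conditioning $\Xi$ on $S^*\cup\Xi\in\mathcal F$ costs relative entropy $\log(1/W_D(S))$. This is at least the sum of the relative entropies of the coordinates. The conditional probability of $i\in\Xi$ is at most $\xi W_D(S+i)/W_D(S)$, so (7) gives (10).

Now let

$$\Gamma(D)=\max\big\{\mathbb E[W_D(B)\,(Ug(B))^r]:g\ge0,\ \|g\|_s=1\big\}.$$

Taking $g=1$ and using (8) shows that $e^{-L}\le\Gamma(D)\le1$. Starting from $D=\varnothing$, add a coordinate whenever this multiplies $\Gamma$ by more than $e^{L/M}$. The process stops with

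$$|D|\le M,\qquad \Gamma(D+i)\le e^{L/M}\Gamma(D)\quad\text{for every }i. \tag{11}$$

Fix this $D$. Write $W=W_D$ and $\Gamma=\Gamma(D)$, let $g$ be a maximizer, and put $F=W(Ug)^{r-1}$. For every $g'\ge0$ with $\|g'\|_s=1$, Hölder's inequality gives $\mathbb E[F\,Ug']\le\Gamma$, with equality at $g'=g$. The equality case of Hölder's inequality therefore gives

$$U^*F=\Gamma g^{s-1}. \tag{12}$$

Let $Q$ be the law of $(A,B)$ with density $g(A)F(B)/\Gamma$. Its marginals $Q_A$ and $Q_B$ have densities $g^s$ and $W(Ug)^r/\Gamma$, and

$$\mathbb E_Q[\chi(A)\mid B]=U(g\chi)/Ug.$$

Comparing $g$ with $g\chi$ in the definition of $\Gamma$ shows that $\|\mathbb E_Q[\chi\mid B]\|_{L^r(Q)}\le\|\chi\|_{L^s(Q)}$ for $\chi\ge0$. By duality,

$$\|\mathbb E_Q[\phi(B)\mid A]\|_{L^{va}(Q)}\le\|\phi\|_{L^a(Q)}. \tag{13}$$

We next bound the cost of this tilt. Put $I_1=\mathbb E_Q\log Ug$ and $I_2=\mathbb E_Q\log(1/W)\ge0$. By (8), $\mathbb E_Q[(Ug)^{r_0-r}]\le e^L$, so Jensen's inequality gives $I_1\le CL$. Moreover,

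$$0\le\mathrm{KL}(Q_B)\le rI_1-I_2+L,\qquad \mathrm{KL}(Q)\le\tfrac1s\mathrm{KL}(Q_A)+(r-1)I_1+L.$$

Since $\mathrm{KL}(Q_A)\le\mathrm{KL}(Q)$ and $s>1$, we obtain

$$I_2\le CL,\qquad \mathrm{KL}(Q)\le CL. \tag{14}$$

### A.3 Bounding the drops

Let $\alpha_i=\mathbb E_Q(\nabla_iW)^2$. Equations (10) and (14) give $\sum_i\alpha_i\le CL$.

For $i\notin S$, we have

$$W_{D+i}(S+i)-W(S+i)\ge W(S)\nabla_iW(S),$$

as well as $Ug(S+i)\ge(1-\rho)Ug(S)$ and $\mathbb P(B=S+i)\ge q_2\mathbb P(B=S)$. Using $g$ in the definition of $\Gamma(D+i)$ gives

$$\Gamma(D+i)\ge\Gamma\big(1+q_2(1-\rho)^r\,\mathbb E_Q\nabla_iW\big).$$

Thus (11) implies $\alpha_i\le\mathbb E_Q\nabla_iW\le CL/M$, and hence

$$\sum_i\alpha_i^v\le CM(L/M)^v. \tag{15}$$

We transfer this bound from $W$ to $g$. Fix $i$ and put $z(A)=-\log(1-\rho\nabla_ig(A))\in[0,z_*]$. Let $Q^0$ be the restriction of $Q$ to $\{i\notin B\}$, with conditional expectations denoted by $\mathbb E^0$. On this event,

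$$\frac{Ug(B+i)}{Ug(B)}\ge\mathbb E^0[e^{-z}\mid B]\ge e^{-\mathbb E^0[z\mid B]}.$$

Consequently,

$$\nabla_iF\le\nabla_iW+(r-1)\mathbb E^0[z\mid B]. \tag{16}$$

Consider a value of $A$ with $z(A)>0$, so that $i\notin A$. Under the original law, define

$$h_0=\mathbb E[F(B)\mid A,\ i\notin B],\qquad h_1=\mathbb E[F(B+i)\mid A,\ i\notin B].$$

Then $U^*F(A)=\sigma h_0+(1-\sigma)h_1$ and $U^*F(A+i)=h_1$. By (12), $t:=h_1/h_0<1$. It follows that

$$Q(i\notin B\mid A)\ge\sigma,\qquad 1-t\le\mathbb E^0[\nabla_iF\mid A]. \tag{17}$$

If $t>0$, then (12) and the inequality $1-\rho x\ge(1-x)^\rho$ give

$$z\le\frac\rho{s-1}\log\Big(1+\frac{\sigma(1-t)}t\Big).$$

Therefore $tz\le\frac{\rho\sigma}{s-1}(1-t)$, which also holds at $t=0$. Adding $(1-t)z\le(1-t)z_*$ gives $z\le K(1-t)$. With (16) and (17), we obtain

$$z\le\frac K\sigma\,\mathbb E_Q[\nabla_iW\mid A]+K(r-1)\,\mathbb E^0\big[\mathbb E^0[z\mid B]\mid A\big].$$

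This is trivial where $z=0$, so it holds $Q^0$-almost everywhere. Take $L^{va}(Q^0)$ norms. Conditional expectations are contractions, so (9) and (13) imply

$$\|z\|_{L^{va}(Q^0)}\le C\|\nabla_iW\|_{L^a(Q)}\le C\alpha_i^{1/a}.$$

Finally, $\nabla_ig\le z/\rho$, and the first part of (17) lets us replace $Q^0$ by $Q$ at a constant cost. By (15),

$$\sum_i\mathbb E_Q(\nabla_ig)^{va}\le CM(L/M)^v. \tag{18}$$

### A.4 The coupling

We extend $Q$ to $R_p$ by a sequential coupling in the style of Marton [1986]. Let $\pi_i=Q(i\in A\mid A\cap[i-1])$. Given $(A,B)$, put each $i\in A$ into $R_p$ independently with probability $\min\{1,p/\pi_i\}$.

The original retention probability is $p/q_1$, and $\pi\mapsto\min\{1,p/\pi\}$ is Lipschitz. By (7) and the chain rule, this extension adds relative entropy at most

$$C\sum_i\mathbb E_Q(\pi_i-q_1)^2\le C\,\mathrm{KL}(Q_A)\le CL.$$

Given the first $i-1$ coordinates of both $A$ and $R_p$, the probability of $i\in R_p$ is $\min\{\pi_i,p\}$. The chain rule, convexity, and (7) give

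$$\mathrm{KL}(Q_{R_p})\le C\sum_i\mathbb E_Q(p-\pi_i)_+.$$

By Jensen's inequality, conditioning on all other coordinates of $A$ can only increase each summand. Hence

$$\begin{aligned}\mathbb E_Q(p-\pi_i)_+&\le\sum_{S\not\ni i}\big(pQ_A(S)-(1-p)Q_A(S+i)\big)_+\\&\le Q\big((1-\nabla_ig)^s<p/q_1\big)\le C\,\mathbb E_Q(\nabla_ig)^{va}.\end{aligned}$$

The second step uses $Q_A(S+i)\ge\frac{q_1}{1-q_1}(1-\nabla_ig(S))^sQ_A(S)$. Equation (18) now yields

$$\mathrm{KL}(Q_{R_p})\le CM(L/M)^v\le(C/C_0)L'. \tag{19}$$

Next draw $\Xi$ conditioned on $B^*\cup\Xi\in\mathcal F$, and put $R_q=B\cup\Xi$. This adds relative entropy $I_2$. By (14), the whole tilted law has relative entropy at most $CL$.

Enlarge $D$ to a set $D'$ of size $M$, and let $\omega$ be an independent uniform variable on $[0,1]$. Let $\mathcal E$ be the event that $\omega\le f(R_p\setminus D')$ and that $R_q$ agrees outside $D'$ with a member of $\mathcal F$.

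The second condition always holds under $Q$. Under the original law, the first fails with probability at most $e^{-L'}$. We have $\mathrm{kl}(0.9\|e^{-L'})\ge c_1L'$ for all $L'\ge1/4$, with an absolute constant $c_1>0$. Thus (19) and data processing give $Q(\mathcal E)\ge0.1$ once $C_0$ is large enough. Data processing applied to the whole law then gives

$$\mathbb P(\mathcal E)\ge e^{-10(CL+\log2)}.$$

The event $\mathcal E$ does not involve the coordinates in $D'$. Given the other coordinates, with probability at least $\min\{q-p,1-q\}^M$, the set $R_p$ misses $D'$ and $R_q$ agrees on $D'$ with the required member of $\mathcal F$. Then $\omega\le f(R_p)$ and $R_q\in\mathcal F$. Since $L\le M$, the lemma follows. ∎

## B Proofs of the results in Section 2.2

We use Chernoff's bound in the following form. If $X\sim\mathrm{Bin}(b,x)$ and $\eta\in(0,1]$, then, for an absolute constant $C$, each of

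$$X\le(1+\eta)bx+Ct/\eta,\qquad bx\le(1+\eta)X+Ct/\eta \tag{20}$$

fails with probability at most $e^{-t}$. In particular, selecting among $J$ classifiers on $b$ fresh examples gives error at most $(1+\eta)^2$ times the best error plus $O(t/(\eta b))$, except with probability $2Je^{-t}$.

*Proof of Theorem 2.2.* Fix $\eta\in(0,1)$. Choose $1<v<\log p/\log q$ with $\liminf v\theta(\delta,\delta')>1$, and take $C_0$ from Lemma 2.1. For a sufficiently small constant $\gamma>0$, set

$$L=\log(3/\delta),\quad L'=\tfrac12\log(1/\delta'),\quad M=\lceil\gamma d\rceil,$$

$$N=M+\lceil(1+\eta)n/\lambda\rceil,\quad J=\lceil Le^{C_0M}\rceil,\quad b=\lceil\eta n\rceil.$$

Then $L'\ge1/4$ and $(L/d)^v=o(L'/d)$, so the numerical hypotheses of Lemma 2.1 eventually hold.

Extend the examples in step 1 to an iid population $Z_1,\dots,Z_N$, and condition on it. It is almost surely realizable. Call a classifier *good* if it makes at most $\varepsilon N+M$ errors on the population. Let $f(T)$ be the probability that $\mathrm{Trial}(T)$ is good.

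Fix $D$ of size $M$ and take $T=R_p\setminus D$. The expected number of distinct values among $j_1,\dots,j_n$ is at most $(p-c)(N-M)$ for some $c=c(p,\eta)>0$. By the bounded differences inequality, this number exceeds $|T|$ with probability $e^{-\Omega(n)}$. Otherwise, conditionally on $|T|$ and the $j$'s, the map $\iota$ is a uniform injection into $[N]\setminus D$.

The input to $\mathcal A$ can therefore be coupled, except with probability $e^{-\Omega(n)}$, with $n$ iid uniform draws from $(Z_i)_{i\notin D}$. The guarantee for $\mathcal A$ gives

$$\mathbb Ef(R_p\setminus D)\ge1-\delta'-e^{-\Omega(n)}\ge1-e^{-L'}.$$

Let $\mathcal F$ consist of the values of $R_q$ for which $\mathbb E[f(R_p)\mid R_q]<e^{-C_0M}$. Lemma 2.1 forces $\mathbb P(R_q\in\mathcal F)<e^{-L}$. Hence some trial is good with probability at least $1-2e^{-L}=1-2\delta/3$.

Now remove the conditioning on the population. Given the set $T$ and the output of one trial, the examples outside $T$ are iid. Apply (20) to them and to the validation sample, with $t=\log J+\gamma d\le(C_0+2)\gamma d$. If $\gamma$ is small enough, then, except with probability $e^{-\Omega(d)}\le\delta/3$, the following all hold:

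- Every trial has $N-|T|\ge(1-p)N/(1+\eta)$, and $|R_q|\le(1+\eta)qN$.
- Every good output has error rate at most $(1+O(\eta))\varepsilon/(1-p)$.
- Validation returns a classifier of error at most $(1+\eta)^2$ times the best error plus $\eta\varepsilon$.

Here $n\varepsilon=\Omega(d)$ lets us absorb $M$ and the additive terms in (20). The algorithm uses $|R_q|+b\le(1+O(\eta))qn/\lambda$ examples, and we stop it if this budget is exceeded. Letting $\eta$ tend to zero sufficiently slowly proves the theorem. ∎

The next lemma pads a distribution with a heavy point, a device familiar from Ehrenfeucht et al. [1989].

**Lemma B.1.** *If $n\le n'$ and $e^{-\eta^2n/2}\le\delta/2$, with $\eta\in(0,1)$, then $(1-\eta)m(n,\delta)\le m(n',\delta/2)$.*

*Proof.* Let $z$ be the first example and put $t=(1-\eta)n/n'$. Let $P'$ draw from $P$ with probability $t$ and return $z$ otherwise. It is almost surely realizable. Simulating $n'$ draws from $P'$ requires $\mathrm{Bin}(n',t)$ further examples, which exceeds $n-1$ with probability at most $e^{-\eta^2n/2}$. Run a learner on the simulated sample and use $\mathrm{er}_P\le\mathrm{er}_{P'}/t$. ∎

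*Proof of Corollary 2.3.* Fix a small $\eta>0$ and put $\varepsilon=\varepsilon_{\mathcal H}(n,\delta)+\eta d/n$. If $\varepsilon>1$, then $m(n_1,\gamma\delta)\le n_1\le n\varepsilon$. Otherwise, since $\theta(\gamma\delta/2,\delta)\to1$, Theorem 2.2 applies with $p=\eta$ and $q=\log\frac1{1-\eta}$. It gives $n'\ge n$ with

$$m(n',\gamma\delta/2)\le(1+o(1))\,n\varepsilon/(1-\eta).$$

Apply Lemma B.1 to $n_1\le n'$ and let $\eta\to0$. ∎

## C Proofs of the results in Section 3.1

*Proof of Lemma 3.1.* Monotonicity in $\delta$ is immediate. Orienting the support of $w$ by Theorem 1.4 gives $\mathrm{out}(w)\le d$.

For any weighting $w$, let $\bar w=\mathbb E_{\mathbf s\sim w}[\mathrm{Unif}(\mathbf s)^n]$. Some rule predicts the last label under $\bar w$ with error $\mathrm{out}(\bar w)/n$. To predict the $i$-th label of $\mathbf s$, train this rule on $n-1$ uniform draws from the other positions. Unrestricted draws avoid position $i$ with probability $(1-1/n)^{n-1}\ge1/e$. Summing over $i$ gives $\mathrm{out}(w)\le e\,\mathrm{out}(\bar w)\le e\,\kappa(n,1)$.

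For the last claim, take $w$ uniform on a $d$-dimensional pseudo-cube, repeating the first example to reach length $n$. Each of the directions $2,\dots,d$ contributes at least $1/2$. ∎

*Proof of Proposition 3.2.* The functional $\mathrm{out}$ is concave and invariant under permutations of positions. The $\delta$-likely weightings form a convex set with the same invariance. Thus the supremum defining $\kappa=\kappa(n,\delta)$ may be restricted to exchangeable weightings. For these, every direction contributes $\mathrm{out}(w)/n$.

**Proof of (5).** A prediction rule assigns a subprobability vector on $\mathcal Y$ to each sequence of $n-1$ examples and each feature. The rules form a compact convex set in the product topology. The error under a weighting is affine and depends on finitely many coordinates. The minimax theorem, followed by compactness, gives one rule whose error on the last label is at most $\kappa/n$ under every exchangeable $\delta$-likely weighting. Sampling a label at each feature, with unused probability assigned arbitrarily, turns this rule into a random classifier.

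Fix a finitely supported realizable $P$ and draw $S\sim P^{n-1+b}$. A *candidate* is obtained by randomly permuting $S$ and training the rule on the first $n-1$ examples. Let $R(S)$ be its expected error rate given $S$, and set

$$u=(1+\eta)\Big(\frac\kappa n+\frac{\log(1/\delta)}{\eta b}\Big).$$

Suppose that $\mathbb P(R(S)>u)\ge\delta$, and let $Q$ be the law conditioned on this event. It is exchangeable, and its $n$-point marginals are $\delta$-likely. Train $h$ on the first $n-1$ examples and let $X$ count its errors on the remaining $b$. Then $\mathbb E_QX\le b\kappa/n$.

Under the original law,

$$\mathbb E\exp\big((1-e^{-\eta})b\,\mathrm{er}_P(h)-\eta X\big)\le1.$$

Under $Q$ this expectation is at most $1/\delta$. Jensen's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$ give $\mathbb E_QR(S)=\mathbb E_Q\mathrm{er}_P(h)\le u$, a contradiction.

When $R(S)\le u$, a candidate has error at most $(1+\eta)u$ with probability at least $\eta/2$. Generate $J=\lceil(2/\eta)\log(10/\delta)\rceil$ candidates and select on $b$ fresh examples, using (20) with $t=\log(20J/\delta)$. With probability at least $1-6\delta/5$, the error is at most $(1+\eta)^3u+o(d/n)$. Since $\kappa\le d$, this proves (5).

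**Proof of (6).** Let $w$ be exchangeable and $\delta$-likely, and let $\mathcal A$ be $(n-b,\varepsilon,\eta^2\delta)$-accurate. Train $h$ on the first $n-b$ examples, and let $X$ count its errors on the last $b$. By (20), there is an integer $0\le u\le(1+\eta)b\varepsilon+o(d)$ such that $X>u$ has probability at most $2\eta^2\delta$ under every iid mixture. Under $w$, this probability is at most $2\eta^2$.

Orient the one-inclusion graphs of the last blocks occurring in the support of $w$, using Theorem 1.4. Predict a label in the last block with $h$ if $h$ makes at most $u$ errors on the other examples of that block. Otherwise use the orientation.

If $X\le u$, there are at most $u$ mistakes in the block. If $X>u$, the uses of $h$ cause at most $u+1$ mistakes and the orientation causes at most $d$. Therefore

$$b\,\mathrm{out}(w)/n\le u+2\eta^2(d+1).$$

Taking the supremum over $w$ and the infimum over $\varepsilon$ proves (6). ∎

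*Proof of Theorem 1.6.* We claim that, uniformly in $n$,

$$m(n,\delta)=\kappa(n,\delta)+o(d). \tag{21}$$

Both $m(n,\delta)$ and $\kappa(n,\delta)$ lie in $[0,n]$, so by passing to subsequences we may assume $n=\Omega(d)$. Corollary 2.3 gives

$$m(n,\delta)\le(1+o(1))\,m(n+2b,6\delta/5)+o(d),$$

$$m(n-b,\eta^2\delta)\le(1+o(1))\,m(n,\delta)+o(d).$$

Combine these with (5) and (6), and let $\eta\to0$, to obtain (21). Lemma 3.1 turns (21) into (2) and the upper bound in (3).

For the lower bound, choose $n_0$ with $\kappa(n_0,\delta)\ge\kappa(\delta)-1$. Then $n_0=\Omega(d)$. If $\varepsilon\le1/n_0$, put $n=\max\{n_0,\mathcal M_{\mathcal H}(\varepsilon,\delta)\}$. Corollary 2.3 and (21) give

$$\kappa(\delta)-o(d)\le m(n,\delta)\le n\varepsilon\le\varepsilon\mathcal M_{\mathcal H}(\varepsilon,\delta)+1.\qquad∎$$

*Proof of Theorem 1.7.* The first inequality is immediate. For the second, pass to a subsequence on which $\theta(\delta,\delta')\to\theta_0$. If $\theta_0=0$, use Lemma 3.1. Otherwise fix $p\in(0,1)$ and $q\in(p^{\theta_0},1)$, and choose $n_0$ as in the preceding proof.

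By (21), for every $n\ge2d$ there is an $(n,\varepsilon,\delta')$-accurate learner with $\varepsilon=(1+o(1))\kappa(\delta')/n$. Take $n$ large enough that Theorem 2.2, applied with target confidence $\delta/2$, gives a sample size of at least $n_0$. Lemma B.1 and (21) then give

$$\kappa(\delta)\le(1+o(1))\,\frac{q}{(1-p)\log\frac1{1-p}}\,\kappa(\delta').$$

Let $q\downarrow p^{\theta_0}$, optimize over $p$, and use the continuity of $\psi$. ∎

## D Extremal classes and confidence profiles

We combine replicated secret sharing [Ito et al., 1987] with random forbidden sets of many sizes. Random clauses of logarithmic size play a similar role in Bourgain et al. [2014].

### D.1 Proof of Theorem 3.3

**Construction.** Let $\Omega=[a^2]$ and $\ell=\log a$. For each $2\le s\le\ell^2$, declare each $s$-subset of $\Omega$ *forbidden* independently with probability

$$\pi_s=a^\beta\ell^{-3}s!/a^s.$$

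For large $a$, we can fix an outcome with the following properties.

**(P1)** Let $V_1,\dots,V_k$ be disjoint subsets of $\Omega$, with $k\le\ell$ and total size at most $a\ell$. Let $s_j\ge0$ be integers with sum $s\in[2,\ell^2]$. If $\pi_s\prod_j\binom{|V_j|}{s_j}\ge a\ell^3$, then some forbidden set consists of $s_j$ points from each $V_j$.

**(P2)** The sum of $a^{-|F|}$ over all forbidden sets $F$ is at most $2a^\beta/\ell$.

Indeed, there are $e^{O(a\ell^2)}$ configurations in (P1), and each fails with probability at most $e^{-a\ell^3}$. Property (P2) has probability at least $1/2$ by Markov's inequality.

Let $\mathcal D$ be the family of subsets of $\Omega$ that have size at most $a$ and contain no forbidden set. It is closed under taking subsets. For each $z\in[a]^{\mathcal D}$, define

$$h_z(x)=(z_E)_{E\in\mathcal D,\ x\notin E},$$

and let $\mathcal H_a$ consist of these concepts.

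The labels on a set outside $\mathcal D$ reveal all of $z$, because that set is contained in no $E\in\mathcal D$. If instead $x\in E\in\mathcal D$, then varying $z_{E\setminus\{x\}}$ changes the label of $x$ and no other label on $E$. Hence every member of $\mathcal D$ is DS-shattered, and $\dim(\mathcal H_a)\le a+1$.

**The case $\alpha\ge\beta$.** Include each point of $\Omega$ independently with probability $1/a$. By (P2) and Harris's inequality for decreasing events, the resulting set contains no forbidden set with probability at least $e^{-4a^\beta/\ell}$. Its size is below $n=\lfloor a-a/\ell\rfloor$ with probability at most $e^{-a/(2\ell^2)}$. A uniform $n$-subset therefore belongs to $\mathcal D$ with probability $e^{-o(a^\beta)}$.

Since $n$ iid uniform features are distinct with probability at least $1/2$, they form an $n$-element member of $\mathcal D$ with probability at least $e^{-a^\beta}$. Choose $z$ uniformly and condition the resulting iid mixture on this event. Every edge of positive weight then has at least $a$ vertices, all of equal weight. Thus

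$$n(1-1/a)\le\kappa(e^{-a^\beta})\le\kappa(e^{-a^\alpha})\le\dim(\mathcal H_a)\le a+1.$$

**The case $\alpha<\beta$.** Put $\theta=(1-\beta)/(1-\alpha)$. The lower bound follows from the preceding case and Theorem 1.7.

For the upper bound, use the learner that recovers $z$ when its set $S$ of observed features in $\Omega$ is outside $\mathcal D$, and otherwise memorizes the sample. It predicts correctly on any added features. Its error is at most $\mathbb 1_{S\in\mathcal D}P(\Omega\setminus S)$, a quantity that can only decrease as examples are added. A Poisson variable of integer mean $n$ is at most $n$ with probability at least $1/2$. We may therefore use a Poisson sample size at the cost of a factor of two in probability.

Write $\lambda_x=nP(x)$. Each $x\in\Omega$ now belongs to $S$ independently with probability $p_x=1-e^{-\lambda_x}$. Put $X=\sum_{x\in\Omega\setminus S}\lambda_x$ and fix a small $\eta>0$. By (21), it suffices to prove, uniformly in $n$ and $P$, that

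$$\mathbb P\big(S\in\mathcal D,\ X>(1/\psi(\theta)+6\eta)a\big)=o(e^{-a^\alpha}). \tag{22}$$

If $\sum_xp_x>2a$, then $\mathbb P(|S|\le a)\le e^{-a/4}$. So assume $\sum_xp_x\le2a$. For $0\le t\le1/2$,

$$\log\mathbb Ee^{tX}\le t\,\mathbb EX+\frac{t^2}2\sum_x\lambda_x^2e^{-\lambda_x/2}\le t\,\mathbb EX+O(t^2a).$$

This proves (22) when $\mathbb EX\le(1/\psi(\theta)+5\eta)a$. Assume from now on that $\mathbb EX$ is larger.

The function $u(p)=\frac{1-p}p\log\frac1{1-p}$ extends continuously to $[0,1]$, with $u(1)=0$. We have

$$\mathbb EX=\sum_xp_xu(p_x),\qquad pu(p)\le p^\theta/\psi(\theta).$$

Choose a constant $k\ge2$ such that $u$ varies by at most $\eta$ on intervals of length $1/k$, and let $t_j=j/k$. Generate $S$ in two stages. If $p_x\in(t_{j-1},t_j]$, first put $x$ into $V_j$ with probability $p_x/t_j$, and then retain it with probability $t_j$. The assumption on $\mathbb EX$ gives

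$$\sum_{j<k}t_j^\theta\,\mathbb E|V_j|\ge\psi(\theta)\,(\mathbb EX-2\eta a)\ge(1+3\eta)a.$$

Except with probability $e^{-\Omega(a)}$, we therefore have

$$\sum_j|V_j|\le3ka,\qquad \sum_{j<k}t_j^\theta|V_j|\ge(1+2\eta)a. \tag{23}$$

**Claim.** *There is $c=c(\alpha,\eta,k)>0$ with the following property for large $a$. Suppose that disjoint sets $V_1,\dots,V_{k-1}$ have total size at most $3ka$ and $Z:=a^{-1}\sum_jt_j^\theta|V_j|\ge1+\eta$. Then their union contains a forbidden set of size $O(\ell)$ that is retained with probability at least $a^{\alpha-1+c}$.*

To prove the claim, set

$$\nu_j=\frac{t_j^\theta|V_j|}{Za},\qquad h=\sum_j\nu_j\log\frac1{t_j}\in[1/k,\log k],\qquad \bar s=\frac{(1-\alpha-c)\ell}h.$$

Let $s_j=\lfloor\nu_j\bar s\rfloor$ and $s=\sum_js_j\ge\bar s-k$. A set with these intersection sizes is retained with probability $\prod_jt_j^{s_j}\ge e^{-h\bar s}=a^{\alpha-1+c}$.

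It remains to check (P1). Whenever $s_j\ge1$, we have $|V_j|\ge a/\bar s$, so $\binom{|V_j|}{s_j}\ge|V_j|^{s_j}/(2s_j!)$. Hence

$$\pi_s\prod_j\binom{|V_j|}{s_j}\ge2^{-k}a^\beta\ell^{-3}\Big(s!\prod_j\frac{\nu_j^{s_j}}{s_j!}\Big)Z^s\prod_jt_j^{-\theta s_j}.$$

The factor in parentheses is at least $e^{-k}(s+1)^{-k}$. This follows from $\nu_j\ge s_j/\bar s$ and the fact that $(s_j)_j$ is a mode of the multinomial law with $s$ trials and probabilities $s_j/s$. Also,

$$\prod_jt_j^{-\theta s_j}\ge k^{-k}e^{\theta h\bar s}\ge k^{-k}a^{1-\beta-c}.$$

For small enough $c$, we have $Z^s\ge(1+\eta)^{\bar s-k}\ge a^{2c}$. The whole expression is then at least $a^{1+c-o(1)}\ge a\ell^3$, and (P1) proves the claim.

Condition on sets satisfying (23). Apply the claim repeatedly, removing the forbidden set found each time. This can continue until $\eta a$ points have been removed, so it produces $\Omega(a/\ell)$ disjoint forbidden sets. They are retained independently. Thus the conditional probability of $S\in\mathcal D$ is at most $\exp(-\Omega(a^{\alpha+c}/\ell))$, which proves (22). ∎

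### D.2 Proof of Theorem 1.8

Necessity follows from Theorem 1.7. Conversely, suppose that $\Phi$ satisfies (4). It is bounded because $\psi\le e$, and continuous because $\psi(\theta)\to1$ as $\theta\to1$.

Choose finitely many $\beta_j\in(0,1)$. For each, take the class of Theorem 3.3 with size parameter $\lfloor\Phi(\beta_j)a\rfloor$. By Theorem 1.7, constant factors in $\log(1/\delta)$ do not affect its limiting profile. On the scale $a$, this profile is

$$\Phi_j(\alpha)=\begin{cases}\Phi(\beta_j)/\psi\big(\frac{1-\beta_j}{1-\alpha}\big),&\alpha<\beta_j,\\ \Phi(\beta_j),&\alpha\ge\beta_j.\end{cases}$$

By (4), $\Phi_j\le\Phi$, with equality at $\beta_j$.

Place these classes on disjoint feature sets with disjoint label sets. Extend the $j$-th class by a new constant label $*_j$ outside its own features, and take the union. One example identifies the class containing the target, so $m(n,\delta)$ for the union is the maximum over its components. The same holds for the DS dimension, since on two or more features no edge joins different components. By (21), the union has profile $\max_j\Phi_j$.

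Finally, let the set of $\beta_j$ grow sufficiently slowly with $a$ to exhaust the rationals in $(0,1)$. A diagonal argument gives convergence to $\Phi$ at every rational point of $[0,1)$; at zero, use $\Phi_j(0)\to\Phi(0)$ as $\beta_j\downarrow0$. Monotonicity and the continuity of $\Phi$ extend the convergence to every $\alpha$. The DS dimension remains $\Theta(a)$ because $\Phi$ is bounded above and away from zero. ∎
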